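# Circle-fitting circumnavigation of convex algal blooms that are far from circular

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protocol of Fonseca, Wei, Johansson and Johansen, $n$ robots measure their signed distances to the edge of an algal bloom, fit a circle by least squares, and revolve on that circle. If the bloom is not a disc, the fit depends on where the robots are, and the robots go where the fit sends them. We analyse this loop, with exact measurements, for every $n\ge3$ and every strictly convex bloom with $C^1$ boundary, however elongated.

For each orientation of the evenly spaced formation, exactly one circle reproduces itself under the fit. Every closed-loop solution defined for all time converges exponentially to this circle or shrinks to radius zero. For $n\ge4$, shrinking requires the initial radial offsets to lie in a null set. A gradient estimator with large gain $\gamma$, started nearby, tracks the same circle with asymptotic error $O(1/\gamma)$. Around a fixed bloom, the limit motion of four robots passes through every inscribed square. Uniqueness fails for some nonconvex blooms arbitrarily close to a disc in Hausdorff distance.

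## I. INTRODUCTION

Algal blooms are stretched by currents and are seldom round. A circle is still a convenient model for the robots that monitor them, since the team has to agree on only three numbers. But a wrong model can be fitted differently from different places. The robots could then settle on different circles depending on their history, or be forced to jump from one circle to another.

In [1] a least squares circle fit is coupled with a circumnavigation law. The protocol is proposed for shapes close to a circle and simulated on an irregular bloom, but its convergence argument assumes zero fitting error. The application is pursued in [2] and [3]. We know of no analysis of the circle that this loop selects when the model is wrong.

In [4] distance measurements are used to circumnavigate a point, and in [5] they are used to follow a boundary. Neither fits a circle to an extended target. The fitting equations are those of satellite positioning, whose uniqueness theory for exact data is developed in [6]. There the sensors are fixed, whereas here they move with the estimate. In [7] estimates that reproduce themselves on the data they induce are studied in machine learning. Uniqueness is obtained there by contraction, when the data depend weakly on the estimate. We make no such assumption.

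For three robots, the static problem is to inscribe an equilateral triangle of given orientation in a smooth strictly convex curve. Its unique solvability is classical [8], [9]. For more robots an inscribed regular polygon of given orientation generally does not exist. In [10] convex curves are shown to have inscribed squares, and in [11] regular formations on a known curve are sought by a randomised multi-start search.

Our main contribution is an existence and uniqueness theorem for all $n\ge3$ and all strictly convex blooms with $C^1$ boundary. From it we derive the long-term behaviour of the protocol of [1], and a local tracking theorem for an explicit variant. Two classical ideas enter the proofs: the sign-change argument of the Sturm–Hurwitz and four-vertex theorems [12], and the use of area contraction by Hartman and Olech [13].

### A. Notations

We write $e(\theta)=(\cos\theta,\sin\theta)$, and $\operatorname{av}$ for the average over the $n$ robots. The matrix $E$ is the clockwise rotation by $\pi/2$, and $\mathbf 1=(1,\dots,1)$. A circle is a pair $x=(c,r)$ with $r>0$. The support function of $K$ is $h_K$, and $d_H$ is the Hausdorff distance. Constants $C$ may change from line to line.

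### B. Problem Definition

Place the robots evenly on a circle, let them measure, and fit a new circle. We ask when the new circle equals the old one, how many such circles there are, and whether the moving robots approach one.

### C. Outline

Section II sets up the loop. Section III contains the three theorems. Section IV gives consequences, exact examples and counterexamples, and Section V concludes.

## II. PROBLEM STATEMENT

An *oval* is a compact convex planar set with nonempty interior whose boundary is $C^1$ and contains no segment. The signed distance to the boundary of an oval $K$, negative inside, is

$$d_K(p)=\max_{\|u\|=1}\big(\langle p,u\rangle-h_K(u)\big).\tag{1}$$

Thus $d_K$ is convex and 1-Lipschitz, and $|d_K-d_L|\le d_H(K,L)$. We call the maximisers in (1) the *normals at $p$*. They are the outer normals at the boundary points nearest to $p$, and their convex hull is the subdifferential $\partial d_K(p)$. We use three elementary facts.

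- **(N1)** If $u$ is a normal at $p$, it is the only normal at $p+tu$ for $t>0$. This follows from (1).
- **(N2)** Points with a common normal $u$ lie on one line parallel to $u$. Indeed, $p-d_K(p)u$ is the unique boundary point with outer normal $u$.
- **(N3)** The set $\partial d_K(p)$ is upper semicontinuous in $(K,p)$, and is a single vector when $p\in\partial K$.

Robot $i$ is at $p_i$ and measures $d_i=d_K(p_i)$. The estimator of [1] is

$$\hat x=(\hat c,\hat r)\in\arg\min_{c,\ r>0}J(c,r),\qquad J(c,r)=\operatorname{av}\big(\|p_i-c\|-r-d_i\big)^2.\tag{2}$$

Write $p_i=\hat c+R_ie(\theta_i)$, with the robots numbered counterclockwise and $\theta_{n+1}=\theta_1+2\pi$. Put $\psi_i=-e(\theta_i)$ and $\beta_i=\theta_{i+1}-\theta_i$. The control law of [1], with exact derivatives, is

$$\dot p_i=\dot{\hat c}+(R_i-\hat r-\dot{\hat r})\psi_i+\beta_iR_iE\psi_i.\tag{3}$$

A *solution* is a locally absolutely continuous pair $(p,\hat x)$ on $[0,\infty)$, with all $R_i>0$, that satisfies (2) at all times and (3) almost everywhere.

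As in [1], the offsets $W_i=R_i-\hat r$ and the angles obey $\dot W_i=-W_i$ and $\dot\theta_i=\beta_i$, whatever the estimator does. The *phase* $\varphi=\operatorname{av}(\theta_i-2\pi i/n)$ therefore grows at the constant rate $2\pi/n$. Diagonalising the circulant angle dynamics, the formation error $\xi=(W_i,\ \theta_i-\varphi-2\pi i/n)_i$ satisfies

$$\|\xi(t)\|\le e^{-\lambda t}\|\xi(0)\|,\qquad \lambda=\min\{1,\,1-\cos(2\pi/n)\}.\tag{4}$$

This describes the robots relative to the estimate. It does not say where the estimate goes.

**Definition 1 (Self-consistency).** Let $e_i=e(\varphi+2\pi i/n)$. A circle $(c,r)$ is *self-consistent at phase $\varphi$* if it solves (2) for the positions $p_i=c+re_i$. It is *balanced* if, for these positions,

$$\operatorname{av}d_i=0,\qquad \operatorname{av}d_ie_i=0.\tag{5}$$

The bloom may move and deform as follows.

**Assumption 1.** The map $t\mapsto K(t)$ is Lipschitz for $d_H$. Up to translation, the sets $K(t)$ lie in a $d_H$-compact family of ovals.

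**Problem 1.** Determine the self-consistent circles of an oval, and the behaviour of $\hat x(t)$ under Assumption 1.

## III. MAIN RESULTS

Let $\varepsilon(K)$ be the infimum of $d_H(K,D)$ over all discs $D$. It need not be small.

**Theorem 1.** *Let $K$ be an oval and $n\ge3$. At each phase $\varphi$ there is exactly one self-consistent circle $x_*(K,\varphi)=(c_*,r_*)$. It is the only balanced circle and the only minimiser of its own problem (2). It is locally Lipschitz in $(K,\varphi)$ and $2\pi/n$-periodic in $\varphi$. The disc with centre $c_*$ and radius $r_*/2$ lies in $K$, and*

$$(\operatorname{av}d_i^2)^{1/2}\le\varepsilon(K).\tag{6}$$

*Proof.* There are five steps. The first reduces the problem to (5). The second and third show that, on a balanced circle, the normals point outwards and are cyclically ordered. The fourth deduces that (5) is never singular, and the fifth deforms $K$ into a disc.

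**1) Self-consistent and balanced circles coincide.** Equations (5) are the stationarity conditions of (2), so a self-consistent circle is balanced.

Conversely, assume (5). Since $n\ge3$, we have $\operatorname{av}e_j=0$ and $\operatorname{av}e_je_j^\top=I/2$. For a unit vector $u$, the weights $w_j=1+\langle u,e_j\rangle\ge0$ therefore satisfy

$$\operatorname{av}w_j=1,\qquad\operatorname{av}w_je_j=u/2,\qquad\operatorname{av}w_jd_j=0.$$

Take $u=e_i$ and average over $j$. By the Cauchy–Schwarz inequality,

$$|d_i|\le r\operatorname{av}w_j\|e_i-e_j\|<r\big(\operatorname{av}w_j\|e_i-e_j\|^2\big)^{1/2}=r.\tag{7}$$

The inequality is strict because the term $j=i$ has positive weight and zero distance.

For any centre $c'$, the best radius is

$$r'=\operatorname{av}\|p_i-c'\|\ge\operatorname{av}\langle p_i-c',e_i\rangle=r.$$

Put $g_i=\|p_i-c'\|-r'$. The square $(g_i+r')^2$ is an affine function of $e_i$, so $\operatorname{av}d_i(g_i+r')^2=0$. Hence $-2\operatorname{av}d_ig_i=\operatorname{av}d_ig_i^2/r'$. For every radius $r''$ we obtain

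$$J(c',r'')-J(c,r)=(r''-r')^2+\operatorname{av}\big[g_i^2(1+d_i/r')\big].\tag{8}$$

By (7), this is positive unless $r''=r'$ and all $g_i$ vanish. In that case the two circles share three points and coincide. So $(c,r)$ is the unique minimiser.

The cost of the circle bounding a disc $D$ is $\operatorname{av}(d_D(p_i)-d_K(p_i))^2\le d_H(K,D)^2$. This gives (6).

Next, average $d_j\ge\langle p_j,u\rangle-h_K(u)$ with the weights $w_j$. We get

$$h_K(u)-\langle c,u\rangle>r/2\qquad\text{for all unit vectors }u.\tag{9}$$

Equality would make $u$ a normal at every robot with $w_j>0$, and there are at least two such robots. By (N2) they would lie on a line parallel to $u$. That line would contain their weighted mean $c+ru/2$, and hence $c$. But such a line carries at most one robot with $w_j>0$. This proves (9), and with it the inclusion of the disc.

In Steps 2–4 we translate and scale so that the balanced circle has $c=0$ and $r=1$.

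**2) Every normal $u$ at $p_i$ satisfies $\langle u,e_i\rangle\ge0$.** Put $\tau=\pi/n$. Rotate and renumber so that the robot in question is $e_0=(1,0)$, with $e_j=(x_j,y_j)=e(2j\tau)$. Suppose $\langle u,e_0\rangle<0$. By (7) and (9),

$$\langle u,e_0\rangle=h_K(u)+d_0>-1/2.$$

After a reflection we may thus write $u=(-\sin\zeta,\cos\zeta)$ with $0<\zeta<\pi/6$.

On $[-1,1]$ define

$$g^\pm(x)=d_K\big(x,\pm\sqrt{1-x^2}\big)-\sqrt{1-x^2}.$$

By (1), $g^\pm$ is the maximum over unit vectors $v$ of the convex functions $v_1x-(1\mp v_2)\sqrt{1-x^2}-h_K(v)$. So both functions are convex. Write $g_j^\pm=g^\pm(x_j)$, and let $\Delta$ be the forward difference in $j$.

Let $m=\lfloor n/2\rfloor$ and $\mu_j=(2j+1)\tau$. Sums without limits run over $0\le j<m$. Define

$$a_j=1+\cos\mu_j,\qquad b_j=\sin\mu_j,\qquad\kappa=\frac{\sum a_jb_j}{\sum b_j^2},\qquad\ell_j^\pm=a_j\pm\kappa b_j.$$

Since $\sum b_j^2=n/4$, we have $0<\kappa\le4$. Hence $0<\ell_j^+\le6$ for $0\le j<m$. Also $\Delta x_j=-2b_j\sin\tau$ and $\Delta y_j=2\cos\mu_j\sin\tau$.

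Summation by parts and (5) give

$$\sum_{j=0}^{n-1}(1+\cos\mu_j+\kappa\sin\mu_j)\,\Delta d_j=0.$$

Pair the index $j$ with $n-1-j$. For odd $n$, the unpaired index has $\mu_j=\pi$ and weight zero. The identity becomes

$$\sum\ell_j^+\Delta g_j^+=\sum\ell_j^-\Delta g_j^--2\kappa\sum b_j\Delta y_j.\tag{10}$$

The right side is nonpositive, for two reasons. First,

$$\sum b_j\Delta y_j=\sin\tau\,\frac{\sin^2(2m\tau)}{\sin2\tau}\ge0.$$

Second, $\Delta g_j^-/b_j$ is nondecreasing in $j$ by convexity. The numbers $\ell_j^-b_j=b_j^2(\cot(\mu_j/2)-\kappa)$ sum to zero, and the positive ones precede the negative ones. Hence $\sum\ell_j^-\Delta g_j^-\le0$.

We now show that the left side of (10) is positive. Let $S=2\sin(\zeta/2)>0$. Since $u$ is a subgradient at $e_0$, for $0\le j\le m$ we have

$$g_j^+-g_0^+\ge\langle u,e_j-e_0\rangle-y_j=S\big[\cos(\zeta/2)-\cos(2j\tau-\zeta/2)\big].\tag{11}$$

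The bracket is at least $\cos(\pi/12)-1>-0.04$. By convexity, the negative increments of $g_j^+$ precede the positive ones. Their total size is therefore at most $0.04S$.

Let $k$ be the number of indices $j\ge0$ with $\mu_j\le\pi/2$. Then $1\le k\le m$, and

$$\pi\ge2k\tau\ge\max\{2\tau,\ \pi/2-\tau\}\ge\pi/3.$$

At $j=k$ the bracket in (11) is at least $\cos(\pi/12)-\cos(\pi/4)>0.25$. So the positive increments with $j<k$ total at least $0.25S$, and they carry weights $\ell_j^+\ge1$. The left side of (10) is thus at least $0.25S-6(0.04S)>0$, a contradiction.

**3) The normals are cyclically ordered.** Choose any normal $u_i$ at each $p_i$, and consider the rays $p_i+tu_i$, $t\ge0$. By Step 2, the distance from the origin increases strictly along each ray.

The $u_i$ are distinct, since otherwise (N2) would place one robot on the ray of another. By (N1), the rays are then pairwise disjoint.

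Each ray meets the circle of radius $R\ge1$ about the origin in one point, which depends continuously on $R$. The cyclic order of these points cannot change. Letting $R\to\infty$ shows that $u_1,\dots,u_n$ have the same cyclic order as the robots.

**4) The balance equations are nonsingular.** Let $\mathcal A$ be the compact convex set of linear maps on $\mathbb R^2\times\mathbb R$ of the form

$$A(a,\rho)=\operatorname{av}\big[\langle\nu_i,a+\rho e_i\rangle\,(2e_i,1)\big],\qquad\nu_i\in\partial d_K(p_i).\tag{12}$$

We claim that every $A\in\mathcal A$ is invertible. Suppose $A(a,\rho)=0$ with $(a,\rho)\neq0$. We may take $\rho\ge0$. Put

$$H(u)=\rho h_K(u)+\langle a,u\rangle,\qquad f_i=\langle\nu_i,a+\rho e_i\rangle-\rho d_i.$$

By (5), $\operatorname{av}f_i=0$ and $\operatorname{av}f_ie_i=0$. By (1), $f_i$ is a convex combination of values of $H$ at normals at $p_i$.

The function $H$ is the support function of $\rho K+a$, which is an oval or a nonzero point. Hence the set $\Gamma$ of unit vectors with $H\le0$ is empty, a point, or a closed arc of length at most $\pi$. Moreover, $H<0$ in the interior of $\Gamma$. For an oval, this holds because $H(u+v)=H(u)+H(v)$ with independent $u,v$ would require a corner.

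Every robot with $f_i\le0$ has a normal in $\Gamma$. Take two such robots, with normals $u_i,u_k\in\Gamma$. They divide the other robots into two sides. By Step 3, all normals of all robots on one of these sides lie in the open subarc of $\Gamma$ between $u_i$ and $u_k$. Those robots have $f_j<0$.

It follows that $f\neq0$. Otherwise we could choose normals in $\Gamma$ for three robots, and the middle one would have $f_j<0$. It also follows that the robots with $f_i\le0$ are consecutive.

Since $\operatorname{av}f_i=0$, these robots are neither none nor all of the team. A line therefore strictly separates them from the others. This gives an affine function $\ell$ with $\operatorname{av}f_i\ell(e_i)>0$, which contradicts $\operatorname{av}f_i=0$ and $\operatorname{av}f_ie_i=0$.

**5) Continuation.** For parameters $z=(K,\theta,W)$ define

$$F(x;z)=\operatorname{av}\Big[\Big(d_K\big(c+(r+W_i)e(\theta_i)\big)-W_i\Big)\,\big(2e(\theta_i),1\big)\Big].\tag{13}$$

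This is $(\nabla_cJ,\tfrac12\partial_rJ)$ at $x$, for robots at $c+(r+W_i)e(\theta_i)$. We write $F(x;K,\varphi)$ when $W=0$ and $\theta_i=\varphi+2\pi i/n$. Its zeros with $r>0$ are the balanced circles.

Let $x_0$ be balanced, with parameters $z_0$. By the mean value theorem for convex functions,

$$F(x;z)-F(x';z)=\tilde A(x-x'),$$

where $\tilde A$ has the form (12), with directions $e(\theta_i)$ and subgradients at intermediate points. By (N3), $\tilde A$ is close to $\mathcal A$ when $x,x'$ lie in a small ball $U$ about $x_0$ and $z$ is near $z_0$. Step 4 then gives $\alpha>0$ with

$$\|F(x;z)-F(x';z)\|\ge\alpha\|x-x'\|.$$

By invariance of domain, $F(U;z)$ contains a ball of fixed radius about $F(x_0;z)$. Since $F$ is locally Lipschitz in $z$, we conclude:

**(L)** *For $z$ near $z_0$, the map $F(\cdot\,;z)$ has exactly one zero in $U$, and this zero is Lipschitz in $z$.*

Next, let ovals $K_k$ converge to an oval $K$. Let $(c_k,r_k)$ be balanced for $K_k$, with arbitrary phases and arbitrary team sizes $n_k\ge3$. These circles are bounded, by (9). Suppose $r_k\to0$. Since $\operatorname{av}d_i=0$, a subsequence of the centres tends to a point of $\partial K$, with normal $u$. By (N3),

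$$d_{K_k}(c_k+v)=d_{K_k}(c_k)+\langle u,v\rangle+o(r_k)\quad\text{uniformly for }\|v\|\le r_k.\tag{14}$$

Then $\operatorname{av}d_ie_i=r_ku/2+o(r_k)\ne0$, a contradiction. So the radii stay bounded away from zero.

Now let $D$ be a disc, and consider the ovals $K_s=(1-s)D+sK$ for $0\le s\le1$. By this compactness and (L), the number of balanced circles at phase $\varphi$ is finite and locally constant in $s$.

At $s=0$ the circle $\partial D$ is balanced. It has zero cost for all robot positions, so Step 1 excludes any other balanced circle. The number is therefore one for every $s$. Lipschitz dependence follows from (L), and periodicity follows by renumbering the robots. ∎

**Remark 1.** Every $A\in\mathcal A$ has positive determinant. Along $K_s$ the sets $\mathcal A$ are connected, upper semicontinuous and free of singular matrices, and at $s=0$ we have $\mathcal A=\{I\}$.

We turn to the closed loop, and write $x_*(t)=x_*(K(t),\varphi(t))$. For a fixed bloom this function has period one, and the initial condition affects it only by a time shift.

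**Theorem 2.** *Let $n\ge3$ and let Assumption 1 hold.*

*(a) If the robots start sufficiently close to a self-consistent formation of $K(0)$, the loop (2)–(3) has exactly one solution, and $\hat r$ stays bounded away from zero.*

*(b) Every solution, wherever it starts, satisfies either $\hat r(t)\to0$ or $\|\hat x(t)-x_*(t)\|=O(e^{-\lambda t})$.*

*(c) The case $\hat r\to0$ cannot occur if the $W_i(0)$ are all equal. For $n\ge4$, it can occur only if $W(0)$ lies in a Lebesgue null subset of $\mathbb R^n$ that depends only on $n$.*

*Proof.* At each time we translate $K(t)$ into the compact family. Compactness makes the local estimates below uniform in $t$.

**1) Existence.** At a self-consistent circle, the quadratic term of $J(c+a,r+\rho)$ is

$$\rho^2+\operatorname{av}\big[(1+d_i/r)\langle a,e_i\rangle^2\big].$$

It is positive definite by (7). So $J$ is strictly convex on a fixed small ball about that circle, for all nearby data $(p_i,d_i)$.

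Outside this ball, the right side of (8) has a positive lower bound, since $\operatorname{av}g_i^2\to r^2/2$ as $\|c'\|\to\infty$. A perturbation of the data changes $\sqrt J$ by at most $\max_i(\|\delta p_i\|+|\delta d_i|)$, uniformly over all circles. Hence, for nearby data, (2) has a unique minimiser. It depends continuously on the data and is the only stationary point in the ball.

Under the hypothesis of (a), $\hat x(0)$ is thus determined and $\xi(0)$ is small. The linear equations for $W$ and $\theta$ determine $z(t)$, and $\xi(t)$ stays small by (4). Let $\hat x(t)$ be the zero of $F(\cdot\,;z(t))$ near $x_*(t)$ given by (L), and put $p_i=\hat c+(\hat r+W_i)e(\theta_i)$.

These functions are Lipschitz and satisfy (3). They satisfy (2) because $\hat x(t)$ is a stationary point in the ball. Any other solution has the same $z(t)$ and follows a continuous branch of zeros of $F$. By (L), it coincides with this one.

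**2) Convergence.** Every solution satisfies $F(\hat x;z(t))=0$. Therefore

$$F(\hat x;K(t),\varphi(t))=O\big((1+\|\hat x\|)\|\xi\|\big).$$

The weighted average used for (9) now gives $\|\hat c\|+\hat r/2\le C+o(1+\|\hat x\|)$. So $\hat x$ is bounded.

Along any sequence of times tending to infinity, pass to a subsequence on which $K(t)$, $\varphi(t)$ modulo $2\pi$, and $\hat x(t)$ converge. The limit of $\hat x$ has radius zero or is balanced. By Theorem 1,

$$\min\{\hat r,\ \|\hat x-x_*\|\}\to0.$$

Since $r_*$ is bounded away from zero and $\hat r$ is continuous, one of these two quantities tends to zero. If it is the second, (L) and (4) give the stated rate.

**3) Collapse.** Suppose $\hat r\to0$. Then $R=\max_iR_i\to0$, and $\operatorname{av}d_i=\operatorname{av}W_i\to0$. As in (14), along a sequence of times there is a unit vector $u$ with

$$d_i=d_{K(t)}(\hat c)+\langle u,p_i-\hat c\rangle+o(R).$$

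An affine function with unit gradient is a pointwise limit of signed distances to discs. Hence $\min J=o(R^2)$, that is, $R_i-\hat r-d_i=o(R)$ for all $i$.

Pass to a subsequence on which $R_i/R\to\varrho_i$ and $e(\theta_i)\to e_i$. Then $\max\varrho_i=1$, and $\varrho_i(1-\langle u,e_i\rangle)$ is independent of $i$. So, for some angle $\vartheta$, the vector $\varrho$ is a nonzero multiple of the nonconstant vector

$$P_i(\vartheta)=\prod_{j\ne i}\big(1-\cos(\vartheta+2\pi j/n)\big).$$

Since $R_i=\hat r+e^{-t}W_i(0)$, we also have $\varrho\in\operatorname{span}\{\mathbf 1,W(0)\}$. Thus $W(0)$ is nonconstant and belongs to $\bigcup_\vartheta\operatorname{span}\{\mathbf 1,P(\vartheta)\}$. This set is a smooth image of $\mathbb R^3$, so it is null for $n\ge4$. ∎

The loop (2)–(3) is implicit, because the velocities depend on the derivative of a fit that depends on the positions. A standard way to make it explicit is to replace (2) by gradient descent:

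$$\dot{\hat c}=-2\gamma\operatorname{av}\big[(d_i-W_i)e(\theta_i)\big],\qquad\dot{\hat r}=-\gamma\operatorname{av}(d_i-W_i).\tag{15}$$

This is $\dot{\hat x}=-\gamma F(\hat x;z)$, and it uses only current measurements. Linearisation does not suffice to analyse it, since robots inside an elongated bloom can cross points where $d_K$ is not differentiable.

**Theorem 3.** *Let $n\ge3$ and let Assumption 1 hold. There are $\eta,\gamma_0,C>0$ with the following property. If $\gamma\ge\gamma_0$ and $\|\xi(0)\|+\|\hat x(0)-x_*(0)\|\le\eta$, then the trajectory of (3), (15) exists for all $t\ge0$, and*

$$\limsup_{t\to\infty}\|\hat x(t)-x_*(t)\|\le C/\gamma.$$

*Proof.* We first show that the matrices (12) contract areas. We then prove convergence for every system obtained by magnifying a neighbourhood of $x_*$, and finally return to (15). Throughout, $\mathbb R^3$ carries the Euclidean structure with orthonormal coordinates $(a/\sqrt2,\rho)$.

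**1) Area contraction.** Fix a balanced circle, normalised to $c=0$ and $r=1$. In these coordinates, (12) reads

$$A=\begin{pmatrix}B&\sqrt2\,q\\ \sqrt2\,\bar\nu^\top&s\end{pmatrix},$$

where

$$B=2\operatorname{av}e_i\nu_i^\top,\qquad\bar\nu=\operatorname{av}\nu_i,\qquad s=\operatorname{av}\langle\nu_i,e_i\rangle,\qquad q=\operatorname{av}\langle\nu_i,e_i\rangle e_i.$$

Its trace is $3s$. By (9), the numbers $\langle\nu_i,e_i\rangle-d_i-\tfrac12$ are positive. With (5), this gives $s>\tfrac12$ and $\|q\|\le s-\tfrac12$.

Bessel's inequality gives $\|\bar\nu\|^2+\tfrac12\|B\|_F^2\le\operatorname{av}\|\nu_i\|^2\le1$, where $\|\cdot\|_F$ is the Frobenius norm. Hence

$$\|A-sI\|_F^2\le2+2(s-\tfrac12)^2-2s^2=\tfrac52-2s<\tfrac32.$$

A traceless $3\times3$ matrix $N$ satisfies $\langle v,Nv\rangle\le\sqrt{2/3}\,\|N\|_F$ for unit $v$. Therefore

$$\operatorname{tr}A-\langle v,Av\rangle>2s-1>0.$$

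By compactness, the left side is at least some $\mu>0$ on $\mathcal A$. If $v$ and $w$ both solve $\dot v=-A(t)v$ with $A(t)\in\mathcal A$, then $y=v\times w$ solves $\dot y=-(\operatorname{tr}A)y+A^\top y$. So

$$\tfrac{d}{dt}\|v\times w\|\le-\mu\|v\times w\|.\tag{16}$$

In particular, the sum of any two eigenvalues of $A$ has positive real part. Since $\det A>0$ by Remark 1, every real eigenvalue is positive. By compactness there is $\omega>0$ such that, for all $A\in\mathcal A$,

$$\|v\times Av\|\le\omega\|v\|^2\quad\Longrightarrow\quad\langle v,Av\rangle\ge\omega\|v\|^2.\tag{17}$$

**2) Magnified systems.** Let $\sigma_i:\mathbb R^2\to\mathbb R$ be convex, with $\sigma_i(0)=0$ and all subgradients in $\partial d_K(p_i)$. Put

$$G(a,\rho)=\operatorname{av}\big[\sigma_i(a+\rho e_i)(2e_i,1)\big].$$

We claim that every trajectory of $\dot v=-G(v)$ tends to zero.

Suppose first that the $\sigma_i$ are positively homogeneous. Choosing subgradients along a trajectory gives $A(t)\in\mathcal A$ with $G(v)=A(t)v$. The chain rule for convex functions gives $\frac{d}{dt}G(v)=-A(t)G(v)$ almost everywhere, with the same matrix. By (16) and (17), the function

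$$V=\max\{\omega\|v\|^2,\ \|v\times G(v)\|\}$$

satisfies $\dot V\le-\min\{\mu,2\omega\}V$ almost everywhere. Since $V$ is comparable to $\|v\|^2$, the system is exponentially stable.

In general, the rescalings $\sigma_i(\epsilon\,\cdot)/\epsilon$ converge locally uniformly, both as $\epsilon\to0$ and as $\epsilon\to\infty$. The limits are positively homogeneous and satisfy the same hypotheses. By Grönwall's inequality, there is $T_0$ such that $\|v(T_0)\|\le\|v(0)\|/2$ whenever $\|v(0)\|$ is small enough or large enough. Hence all trajectories are bounded, and the basin $\Omega$ of the origin is open and nonempty. It remains to show that its complement is open.

A trajectory $v$ starting outside $\Omega$ stays in a shell $\delta\le\|v\|\le1/\delta$, with $\delta<1$. Let $\Sigma$ be the larger shell $\delta/2\le\|v\|\le2/\delta$. By the mean value theorem, $G(v)\in\mathcal Av$, so $G$ has no zero in $\Sigma$.

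Replace $G$ by a fine mollification $\tilde G$. Its Jacobians lie in the convex set $\mathcal A$. On $\Sigma$, its norm has positive upper and lower bounds independent of the mollification.

Along a trajectory of $-\tilde G$, both $g=\tilde G$ and any variation $w$ solve the variational equation $\dot w=-A(t)w$. The coefficient $b=\langle w,g\rangle/\|g\|^2$ satisfies

$$\dot b=-\frac{\langle(A+A^\top)(w-bg),g\rangle}{\|g\|^2},\qquad\|w-bg\|=\frac{\|w\times g\|}{\|g\|}.$$

By (16), both quantities are at most $Ce^{-\mu t}\|w(0)\|$ in absolute value while the trajectory stays in $\Sigma$. Thus $\|w(t)\|\le C\|w(0)\|$, with $C$ independent of time and of the mollification.

Fix a finite time horizon. Mollify so finely that the trajectory from $v(0)$ stays within $\delta/8$ of $v$ up to that horizon. Apply the bound on $w$ to a segment of initial points of length at most $\delta/(8C)$ starting at $v(0)$. Until one of them exits $\Sigma$, all these trajectories stay within $\delta/4$ of $v$. Hence none exits.

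Now remove the mollification and let the horizon grow. All trajectories starting near $v(0)$ remain in $\Sigma$, so the complement of $\Omega$ is open. By connectedness, $\Omega=\mathbb R^3$.

**3) Tracking.** Consider the frozen systems $\dot x=-F(x;K,\varphi)$, with $K$ in the compact family. We claim that there are $T,\eta_0>0$ such that any error $\|x(0)-x_*\|\le\eta_0$ is at least halved at some time in $[1,T]$.

Otherwise there are $(K_k,\varphi_k)\to(K,\varphi)$ and positive initial errors $\epsilon_k\to0$ that are not halved at any time in $[1,k]$. Let $p_i^k$ be the corresponding self-consistent positions. The convex 1-Lipschitz functions

$$y\mapsto\big(d_{K_k}(p_i^k+\epsilon_ky)-d_{K_k}(p_i^k)\big)/\epsilon_k$$

converge locally uniformly along a subsequence. By (N3), their limits satisfy the hypotheses of Step 2. Along a further subsequence, the rescaled errors converge to a trajectory of $\dot v=-G(v)$ with $\|v(t)\|\ge1/2$ for all $t\ge1$. This contradicts Step 2.

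Now let $\chi(t)=\|\hat x(t)-x_*(t)\|$. On $[t_0,t_0+T/\gamma]$, the parameters $z(t)$ differ from the frozen parameters $(K(t_0),\varphi(t_0))$ by $O(1/\gamma+\|\xi(t_0)\|)$. The circle $x_*$ moves by $O(1/\gamma)$.

If $\chi(t_0)\le\eta_0$, Grönwall's inequality in the time variable $\gamma t$ gives $t_1\in[t_0+1/\gamma,\ t_0+T/\gamma]$ with

$$\chi(t_1)\le\tfrac12\chi(t_0)+C\big(1/\gamma+\|\xi(t_0)\|\big).$$

Between these times, $\chi\le C(\chi(t_0)+1/\gamma+\|\xi(t_0)\|)$. For small $\eta$ and large $\gamma_0$ we can iterate indefinitely, and $R_i=\hat r+W_i$ stays positive. The result follows from (4). ∎

## IV. ILLUSTRATIVE RESULTS

In this section the bloom is fixed, and it is an oval unless stated otherwise. The *limit motion* is $p_i(t)=c_*(t)+r_*(t)e(\varphi(t)+2\pi i/n)$.

**Three robots.** Equations (5) force $d_1=d_2=d_3=0$. In the limit motion the robots stay exactly on the true boundary, although they only ever estimate a circle.

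**Four robots.** This is the team size simulated in [1]. Equations (5) say that $d_i=(-1)^iQ(\varphi)$ for a continuous function $Q$. Renumbering the robots gives $Q(\varphi+\pi/2)=-Q(\varphi)$. So $Q$ vanishes in every quarter turn, and the robots then form a square inscribed in $\partial K$. This recovers the theorem of [10] for ovals.

Conversely, the circumcircle of any inscribed square is balanced at the phase of that square. By Theorem 1, it is the circle $x_*$. Hence *the limit motion passes through every inscribed square exactly once per unit time*. The robots can recognise these moments, because all four sensors read zero.

**An ellipse.** Take semi-axes $a>b$ and $n=4$. By uniqueness and symmetry, $c_*=0$. When the robots lie on the diagonals, $r_*=ab\sqrt{2/(a^2+b^2)}$.

On the axes we have $d_K(0,r)=r-b$. Also $d_K(r,0)=r-a$ for $r\ge(a^2-b^2)/a$, and $d_K(r,0)=-b\sqrt{1-r^2/(a^2-b^2)}$ for smaller $r\ge0$. When the robots lie on the axes, (5) therefore gives

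$$r_*=\begin{cases}(a+b)/2,&a\le2b,\\ 2b(1-b^2/a^2),&a>2b.\end{cases}$$

So the estimated radius oscillates forever around a motionless bloom. For $a\le2b$, the robots on the axes have $|d_i|=(a-b)/2=\varepsilon(K)$, so (6) is sharp. Letting $a\to\infty$ shows that the factor $1/2$ in Theorem 1 is also sharp.

**Many robots.** For a disc $D$, put

$$\mathcal E(D)=\int_{D\triangle K}\operatorname{dist}(p,\partial K)\,dp.$$

This is the distance-weighted symmetric difference used by Almgren, Taylor and Wang [14].

**Corollary 1.** *For every oval $K$, exactly one disc minimises $\mathcal E$. As $n\to\infty$, the circles $x_*(K,\varphi)$ converge to its boundary, uniformly in $\varphi$.*

*Proof.* Up to an additive constant, $\mathcal E$ equals

$$\Phi(c,r)=\int_Dd_K=\pi r^2M(c,r),$$

where $M(c,r)$ is the mean of $d_K(c+ry)$ over $\|y\|\le1$. The function $M$ is convex.

By Step 5 of Theorem 1, any sequence of self-consistent circles with $n\to\infty$ has a limit point $(c,r)$ with $r>0$. In the limit, (5) becomes $\nabla\Phi(c,r)=0$, and (9) gives $d_K(c)<0$.

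The mean of $d_K$ over a circle centred at $c$ is convex in the radius. It is negative at radius $0$ and zero at radius $r$. Hence $M(c,r)<0$. On the convex set $\{r>0,\ M<0\}$, the function

$$\log(-\Phi)=\log\pi+2\log r+\log(-M)$$

is concave. So the critical point $(c,r)$ minimises $\Phi$ globally.

By strict concavity of $\log r$, two minimisers have the same radius. Suppose they are $D$ and $D+v$ with $v\neq0$. Then $M$ is constant between them, so $d_K$ is affine on $[p,p+v]$ for every $p\in D$. A normal at the midpoint of such a segment is a normal along all of it, and equals $\pm v/\|v\|$ by (N2). By (N2) again, the disc $D+v/2$ would lie in two lines, which is impossible. The minimiser is therefore unique, and every limit point equals it. ∎

**The hypotheses of Theorem 1.** None of the three conditions on the bloom can simply be dropped.

1. *Convexity cannot be replaced by Hausdorff closeness to a disc.* Fix $n$, $\varphi$ and $N$. Take $N$ unit circles with distinct centres near the origin, on a line through the origin parallel to no $e_i$. Their $Nn$ robot positions have distinct polar angles. A smooth polar graph, uniformly close to the unit circle, can be drawn through all of them. For the bloom it bounds, all $N$ circles are self-consistent.

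2. *Flat sides destroy uniqueness.* Take even $n$ and a long stadium, with $d_K(x,y)=|y|-1$ away from its ends. Choose $r$ so that $\operatorname{av}d_i=0$ for a circle centred on the axis. By central symmetry this circle is balanced, and it remains so when slid along the axis. The argument leading to (8) still applies, so all these circles are self-consistent.

3. *Corners destroy existence.* Take $n=3$ and a symmetric lens with tip angles below $\pi/3$. An inscribed equilateral triangle with a side perpendicular to the long axis would have its third vertex at a tip, where it does not fit.

## V. CONCLUSIONS

The circle fit of [1] does not need a nearly circular bloom. Every oval has exactly one self-consistent circle for each team size $n\ge3$ and each phase. Every non-collapsing solution of the least squares loop converges to it, and a gradient estimator with large gain tracks it locally.

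We have not shown that the implicit loop has a solution from arbitrary initial positions, or that the gradient estimator converges from far away. Measurement noise and speed limits are also not treated.
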